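\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\truth}{\theta^\star}
\newcommand{\mle}{\widehat\theta}
\newcommand{\Mle}{\widehat\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}

\title{A short proof of the error bound for learning\\ cross-layer dependence in multilayer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the error bound of Li and Stewart for maximum likelihood estimators in separable multilayer network models of increasing dimension, with the same assumptions and rate and an explicit constant. The proof conditions on the basis network and averages an exponential over a ball. It uses Taylor's formula and the inequalities of Jensen, Markov and Chebyshev. One coefficient in the original statement needs correction. The failure probability was given as $e^{-2p}+1/m$, where $p$ is the dimension and $m$ is the expected number of activated dyads, and we show that this is false in general. We prove the bound $e^{-3p}+c/m$ for every $c>1+2C_0$, where $C_0$ is the dependence constant in the assumptions, and show that no $c<1+2C_0$ is possible. The original statement follows unchanged when $e^{2p}=o(m)$ or when the basis network has independent edges.
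\end{abstract}

\section{Introduction}

A multilayer network records several kinds of relationship on one population, and a basic statistical question is how ties of one kind depend on ties of another. Li and Stewart \cite{LS} study this question with separable models. A basis network decides which pairs of nodes interact, and a Markov random field with $p$ parameters decides in which layers they do so. Their main result \cite[Theorem 1]{LS} bounds the Euclidean error of the maximum likelihood estimator when $p$ may grow with the network. It belongs to a line of work on exponential families of growing dimension that includes \cite{Portnoy} and, for random graphs, \cite{Stewart}.

The main task in such a result is to bound the norm of the score with a failure probability exponentially small in $p$. The methods closest to ours fall into two groups:
\begin{enumerate}
\item \emph{Discretization.} The proof in \cite{LS} uses a net of the unit ball, a covering-number estimate, Bernstein's inequality, a union bound and a truncation of the number of edges. It then locates the estimator by comparing the score with its expectation and invoking a topological existence theorem for nonlinear equations \cite[Theorem 6.3.4]{OR}.
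\item \emph{Averaging the moment generating function.} A Gaussian average \cite{HKZ} needs a bound on this function on all of $\R^p$, and takes more work when the bound holds only on a ball \cite{Spokoiny}, as it does here. A spherical average \cite{AT,LPC} is analyzed through ratios of modified Bessel functions.
\end{enumerate}

We average over a solid ball. It contains a ball of half the radius shifted in the direction of the score, and Jensen's inequality on the smaller ball gives the required estimate in one line (Lemma \ref{lem:ball}). Restricting an integral to a shrunken copy of its domain is a device of Blum and Kalai \cite{BK}, applied to likelihood ratios by Lee, Yun and Jun \cite{LYJ}. The inequality of Lemma \ref{lem:ball} is not itself new, since it follows with a better constant from the Bessel function estimate of Liu, Power and Chen \cite[Lemma 2.1]{LPC}. To pass from the score to the estimator we use the standard convex localization argument (see \cite{HP} and \cite[Section 4.1]{CLM}). It is immediate here because, given the basis network, the log-likelihood is a random linear function minus a deterministic convex one. All steps are proved below, and no result from these works is assumed.

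This note contributes:
\begin{enumerate}
\item A short, self-contained proof of the error bound of \cite{LS}, which needs none of the tools listed in the first group above.
\item The correct probability with which that bound holds, consisting of:
\begin{enumerate}
\item a guarantee under exactly the assumptions of \cite{LS};
\item an example showing that the coefficient in this guarantee is sharp, and that the one stated in \cite{LS} is too small.
\end{enumerate}
\end{enumerate}

Section \ref{sec:model} recalls the model, Section \ref{sec:est} states the results, and Section \ref{sec:disc} relates them to the other results of \cite{LS}. The whole proof of the error bound is in Appendices \ref{app:conc}--\ref{app:thm}. The example is in Appendix \ref{app:sharp} and plays no part in that proof.

\section{Modeling multilayer networks with separable models}
\label{sec:model}

Consider $N$ nodes and $K$ layers. The dyad $X_{i,j}\in\{0,1\}^K$ lists the layers in which nodes $i$ and $j$ are joined. The basis network $Y$ has edges $Y_{i,j}=\mathbf 1(X_{i,j}\neq0)$, and dyads with $Y_{i,j}=1$ are called \emph{activated}. Fix an interaction order $1\le H\le K$. For $z\in\{0,1\}^K$, let $t(z)\in\{0,1\}^p$ be the vector of all products $z_{k_1}\cdots z_{k_h}$ with $k_1<\dots<k_h$ and $1\le h\le H$.

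In the separable model of \cite{LS}, $Y$ has an arbitrary strictly positive mass function $g$ that does not depend on the parameter $\theta\in\R^p$. Given $Y=y$, each network $x$ with basis network $y$ has probability proportional to $\prod_{\{i,j\}}e^{\ip{\theta}{t(x_{i,j})}}$. Since $t(0)=0$ and the normalizing sum factors over dyads, for such a pair $(x,y)$ we have
\begin{equation}\label{eq:model}
\P_\theta(X=x,Y=y)=g(y)\prod_{\{i,j\}:\,y_{i,j}=1}q_\theta(x_{i,j}),
\end{equation}
where
\[
q_\theta(z)=\frac{e^{\ip{\theta}{t(z)}}}{Z(\theta)}\quad(z\neq0),
\qquad
Z(\theta)=\sum_{z\neq0}e^{\ip{\theta}{t(z)}}.
\]
Thus, given $Y$, the activated dyads are an independent sample from $q_\theta$. The Fisher information of one activated dyad is $I(\theta)=\nabla^2\log Z(\theta)$. Differentiating the finite sum shows that this is the covariance matrix of $t$ under $q_\theta$.

\section{Estimation of cross-layer dependence}
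\label{sec:est}

Let $\ell(\theta)$ be the logarithm of \eqref{eq:model} at the observed network, and let $\Mle$ be the set of its maximizers over $\R^p$. We write $\truth$ for the data-generating parameter, $\P$ and $\E$ for probability and expectation under it, and $\|\cdot\|$ for the Euclidean norm. Fix $\epsilon>0$ independent of $N$ and $p$, and put
\[
n=\|Y\|_1,\qquad m=\E\,n,\qquad
\lambda=\inf_{\|\theta-\truth\|\le\epsilon}\lambda_{\min}(I(\theta)),\qquad
\Lambda=\lambda_{\max}(I(\truth)).
\]
Here $n$ is the number of activated dyads, and $\lambda$ and $\Lambda$ are the quantities $\widetilde\lambda^\epsilon_{\min}$ and $\widetilde\lambda^\star_{\max}$ of \cite{LS}. Throughout, $\lambda>0$, as is implicit in Assumption \ref{a3} below. Our first bound is conditional on $Y$ and holds for every $g$.

\begin{proposition}\label{prop:cond}
Let $y$ be a basis network with $n\ge1$ edges, and suppose that
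\[
r_n:=\frac{20}{\lambda}\max\left\{\sqrt{\frac{\Lambda p}{n}},\ \frac{p^{3/2}}{n}\right\}\le\epsilon .
\]
Given $Y=y$, with probability at least $1-e^{-3p}$, the set $\Mle$ has exactly one element $\mle$, and $\|\mle-\truth\|\le r_n$.
\end{proposition}

The assumptions of \cite{LS} allow $n$ to be replaced by its mean. They concern a sequence of models indexed by $N$, starting from any initial size, in which $K$, $H$, $p$, $g$ and $\truth$ may all vary. Let $D_g$ be the sum of $\Cov(Y_{i,j},Y_{v,w})$ over unordered pairs of distinct dyads.

\begin{assumption}\label{a1}
$m\ge1$ and $\max\{0,D_g\}\le C_0\,m$, for a constant $C_0>0$.
\end{assumption}

\begin{assumption}\label{a2}
$p\le\sqrt{\Lambda m}$.
\end{assumption}

\begin{assumption}\label{a3}
$\sqrt\Lambda/\lambda=o\bigl(\sqrt{m/p}\,\bigr)$ as $N\to\infty$.
\end{assumption}

Assumption \ref{a1} keeps $n$ from being much smaller than $m$. Assumption \ref{a2} absorbs the second term in $r_n$, and Assumption \ref{a3} gives $r_n\le\epsilon$.

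\begin{theorem}\label{thm:main}
Let the models \eqref{eq:model} satisfy Assumptions \ref{a1}--\ref{a3}, and fix $\delta\in(0,1)$. There is an $N_0$ such that, for $N\ge N_0$, the set $\Mle$ has exactly one element $\mle$ and
\begin{equation}\label{eq:bound}
\|\mle-\truth\|\le C\,\frac{\sqrt\Lambda}{\lambda}\sqrt{\frac pm}
\end{equation}
with $C=20/\delta$, except on an event of probability at most
\begin{equation}\label{eq:prob}
e^{-3p}+\P(n<\delta m)\;\le\;e^{-3p}+\frac{1+2C_0}{(1-\delta)^2\,m}.
\end{equation}
In particular, for every $c>1+2C_0$, the failure probability is at most $e^{-3p}+c/m$ for a constant $C$ depending only on $c$ and $C_0$.
\end{theorem}

Theorem 1 of \cite{LS} has the same hypotheses and the same conclusion \eqref{eq:bound}, with an unspecified constant $C$ and failure probability $e^{-2p}+1/m$. That form follows from \eqref{eq:prob} in the following cases.

\begin{corollary}\label{cor:orig}
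Under Assumptions \ref{a1}--\ref{a3}, suppose that either
\begin{enumerate}
\item[(a)] $e^{2p}=o(m)$, which holds whenever $p$ is fixed; or
\item[(b)] $\P(n<\delta m)\le1/m$ for some fixed $\delta\in(0,1)$ and all large $N$, which holds whenever the edges of $Y$ are independent.
\end{enumerate}
Then there is a constant $C$ such that, for all large $N$, with probability at least $1-e^{-2p}-1/m$, the set $\Mle$ has exactly one element and it satisfies \eqref{eq:bound}.
\end{corollary}

Under Assumptions \ref{a1}--\ref{a3} alone, the threshold $1+2C_0$ cannot be lowered, even if one asks only that the estimator exist.

\begin{theorem}\label{thm:sharp}
Let $\epsilon>0$, $C_0>0$ and $c<1+2C_0$. There is a sequence of models \eqref{eq:model} satisfying Assumptions \ref{a1}--\ref{a3} with these $\epsilon$ and $C_0$ such that, for all large $N$,
\[
\P(\Mle=\emptyset)>e^{-2p}+\frac cm .
\]
\end{theorem}

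Taking $c=1$ shows that the probability stated in \cite[Theorem 1]{LS} is incorrect in general, whatever the values of $C_0$ and $C$. The discrepancy arises in the proof of \cite[Lemma 2]{LS}. The score at $\theta$ is $\sum_{\{i,j\}}t(X_{i,j})-n\,\nabla\log Z(\theta)$, and that proof treats the second term as non-random. In effect this gives the log-likelihood curvature $mI(\theta)$ in place of $nI(\theta)$, so that small values of $n$ are never excluded. The rate of convergence is unaffected.

\section{Discussion}
\label{sec:disc}

The basis network enters the proof only through the lower tail of its number of edges. The layers enter only through the exponential form of $q_\theta$ and the fact that $t$ takes values in $[0,1]^p$. The same proof therefore applies to any other dyadic statistics with values in that cube.

We have not reproved the minimax lower bound or the normal approximation of \cite{LS}, but the correction does not weaken either. The former does not use the error bound. The latter \cite[Theorem 3]{LS} uses it through the claim that \eqref{eq:bound} and $|n-m|\le m/2$ hold together except with probability $e^{-2p}+(5+8C_0)/m$. The argument of Appendix \ref{app:thm} with $\delta=1/2$ gives the smaller quantity $e^{-3p}+(4+8C_0)/m$.

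\newpage
\appendix

\section{A concentration inequality}
\label{app:conc}

\begin{lemma}\label{lem:ball}
For every random vector $S$ in $\R^p$ and every $\rho>0$,
\[
\E\,e^{\rho\|S\|/2}\le2^p\sup_{\|u\|\le\rho}\E\,e^{\ip uS}.
\]
\end{lemma}

\begin{proof}
The ball $B=\{u:\|u\|\le\rho\}$ contains the ball $B'$ of radius $\rho/2$ centered at $\rho S/(2\|S\|)$, or at $0$ if $S=0$. The average of $\ip uS$ over $B'$ is $\rho\|S\|/2$. By Jensen's inequality,
\[
e^{\rho\|S\|/2}\le\frac1{\vol B'}\int_{B'}e^{\ip uS}\,du\le\frac{2^p}{\vol B}\int_Be^{\ip uS}\,du .
\]
Take expectations.
\end{proof}

\section{Proof of Proposition \ref{prop:cond}}
\label{app:prop}

Work conditionally on $Y=y$. Let $\xi_1,\dots,\xi_n$ be the vectors $t(X_{i,j})$ of the activated dyads minus their common mean, and let $S=\xi_1+\dots+\xi_n$. The $\xi_k$ are independent and identically distributed, with mean $0$, covariance $I(\truth)$ and norm at most $\sqrt p$.

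\emph{The score is small.} Put $\rho=\min\{\sqrt{p/(n\Lambda)},\,1/\sqrt p\}$, so that $n\lambda r_n/2=10p/\rho$. If $\|u\|\le\rho$, then $|\ip u{\xi_k}|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
\[
\E\,e^{\ip uS}\le(1+\Lambda\rho^2)^n\le e^p .
\]
Lemma \ref{lem:ball} and Markov's inequality give
\[
\P\bigl(\|S\|\ge n\lambda r_n/2\bigr)=\P\bigl(e^{\rho\|S\|/2}\ge e^{5p}\bigr)\le2^pe^pe^{-5p}\le e^{-3p}.
\]

\emph{A small score confines the maximizer.} By \eqref{eq:model},
\[
R(u):=\ell(\truth+u)-\ell(\truth)=\ip uS-n\varphi(u),
\qquad\text{where }\varphi(u)=\log\E\,e^{\ip u{\xi_1}}.
\]
We have $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\nabla^2\varphi(u)=I(\truth+u)$. Hence $R$ is concave on $\R^p$ and strictly concave on the ball $\|u\|\le\epsilon$, on which Taylor's formula gives $\varphi(u)\ge\lambda\|u\|^2/2$. If $\|S\|<n\lambda r_n/2$, then for $\|u\|=r_n$,
\[
R(u)\le r_n\|S\|-n\lambda r_n^2/2<0=R(0).
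\]
By concavity along rays from $0$, we also have $R(u)<0$ for $\|u\|>r_n$. So the maximizers of $R$ over $\R^p$ are its maximizers over the compact ball $\|u\|\le r_n$. By continuity and strict concavity there is exactly one. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:thm}

If $n\ge\delta m$, then $n\ge1$, and Assumption \ref{a2} shows that both terms of the maximum in $r_n$ are at most $\delta^{-1}\sqrt{\Lambda p/m}$. Thus $r_n$ is at most the right side of \eqref{eq:bound}, which by Assumption \ref{a3} is at most $\epsilon$ for all $N$ beyond some $N_0$. Applying Proposition \ref{prop:cond} to each $y$ with at least $\delta m$ edges bounds the failure probability by $e^{-3p}+\P(n<\delta m)$. By Assumption \ref{a1},
\[
\Var n=\sum_{\{i,j\}}\Var Y_{i,j}+2D_g\le(1+2C_0)\,m ,
\]
and Chebyshev's inequality gives \eqref{eq:prob}. For the last assertion, take $\delta=1-\sqrt{(1+2C_0)/c}$. \qed

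\subsection{Proof of Corollary \ref{cor:orig}}

The diagonal entries of $I(\truth)$ are variances of binary variables, so $\lambda\le1/4$. Since also $\lambda\le\Lambda$, we have $\sqrt\Lambda/\lambda\ge2$, and Assumption \ref{a3} forces $m\to\infty$. In particular, (a) holds when $p$ is fixed.

In case (a), take $\delta=1/2$. For large $N$, each of the two terms on the right of \eqref{eq:prob} is at most $e^{-2p}/2$. In case (b), use the left side of \eqref{eq:prob}. Finally, if the edges of $Y$ are independent, then for large $N$,
\[
\P(n<m/2)\le e^{m/2}\,\E\,e^{-n}
=e^{m/2}\prod_{\{i,j\}}\bigl(1-(1-e^{-1})\,\E\,Y_{i,j}\bigr)
\le e^{-m/8}\le\frac1m ,
\]
so (b) holds. \qed

\section{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}

Choose $a$ with $\max\{1,c\}<a<1+2C_0$, write $M=\binom N2$, and start the sequence at a sufficiently large $N$.

\emph{The basis network.} With probability $a/N$, draw $Y$ uniformly from the graphs with one edge. With probability $N^{-5}$, draw it uniformly from all graphs, which makes $g$ strictly positive. Otherwise draw it uniformly from the graphs with exactly $N$ edges. Then
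\[
|m-N|\le a+MN^{-5}=O(1),
\qquad
\Var n\le\E(n-N)^2\le aN+M^2N^{-5}\le aN+1 .
\]
By symmetry, each edge is present with probability $m/M$, so
\[
\sum_{\{i,j\}}\Var Y_{i,j}=m-\frac{m^2}M=N+O(1).
\]
Subtracting gives $2D_g\le(a-1)N+O(1)$. As $a-1<2C_0$, Assumption \ref{a1} holds.

\emph{The layers.} Take $H=1$, $K=p=\lceil\log N\rceil$ and $\truth=0$. Then $t(z)=z$, and $q_\theta$ is the law of independent Bernoulli variables with means $\pi_k=e^{\theta_k}/(1+e^{\theta_k})$, conditioned not to be all zero. Let $w=\prod_k(1-\pi_k)$, and let $V$ be the diagonal matrix with entries $\pi_k(1-\pi_k)$. Under $q_\theta$, the mean of $z$ is $\pi/(1-w)$ and its second moment matrix is $(V+\pi\pi^\top)/(1-w)$. Therefore
\[
I(\theta)=\frac V{1-w}-\frac{w\,\pi\pi^\top}{(1-w)^2}.
\]
For $\|\theta\|\le\epsilon$ we have $w\le(1+e^{-\epsilon})^{-p}$ and $\|\pi\|^2\le p$. Hence $I(\theta)-V\to0$ in operator norm, uniformly on this ball. The diagonal entries of $V$ are at least $e^\epsilon/(1+e^\epsilon)^2$ on the ball and equal $1/4$ at $\theta=0$. So $\lambda$ is bounded away from zero and $\Lambda\to1/4$. Since $p=\lceil\log N\rceil$ and $m=N+O(1)$, Assumptions \ref{a2} and \ref{a3} hold.

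\emph{Nonexistence of the estimator.} Suppose that $n=1$, and let $z$ be the value of the activated dyad. The likelihood is proportional to $q_\theta(z)$, which is less than $1$ for every $\theta$ because $K\ge2$. Put $v=2z-(1,\dots,1)$. The point $z$ is the unique maximizer of $\ip v{\cdot}$ on $\{0,1\}^K$, so $q_{sv}(z)\to1$ as $s\to\infty$. The supremum of the likelihood is therefore not attained. For large $N$,
\[
\P(\Mle=\emptyset)\ge\P(n=1)\ge\frac aN>\frac1{N^2}+\frac cm\ge e^{-2p}+\frac cm ,
\]
as claimed. \qed

\end{document}
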